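# Nearly Optimal Decentralized Pairwise Learning: Faster Rates and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized pairwise learning the loss couples observations stored on different nodes, so observations must travel along with the model. For general convex losses, the known guarantees for gossip methods require order $\epsilon^{-2}$ communication rounds. We determine the worst-case number of rounds on networks of diameter $D$, up to logarithmic factors, when a message carries one observation and a few vectors. Our algorithm, DAPA, takes (i) $\tilde O(D+\sqrt D/\epsilon)$ rounds for convex Lipschitz losses, whatever the number $n$ of observations, and (ii) $\tilde O(D+\sqrt{D\kappa}+\min\{n,\sigma/\sqrt{\mu\epsilon}\})$ rounds for smooth $\mu$-strongly convex problems with condition number $\kappa$, where $\sigma$ measures the interaction within pairs. We prove matching lower bounds for zero-respecting algorithms with bounded buffers. The exponents of $\epsilon$ remain optimal with unlimited memory and arbitrary encodings of the data.

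## 1 Introduction

Ranking, AUC maximization and metric learning evaluate a model on pairs of observations. Consider a connected network of $N$ nodes with diameter $D\ge1$, and observations $\xi_1,\dots,\xi_n$, each stored at one home node. The nodes have to solve

$$
\min_{w\in\mathcal W}\ F(w)=\frac1{n^2}\sum_{i,j=1}^n f_{ij}(w),\qquad f_{ij}(w)=f(w;\xi_i,\xi_j), \tag{1}
$$

where $\mathcal W\subseteq\mathbb R^d$ is closed and convex and $f$ is convex in $w$. A term $f_{ij}$ can be evaluated only where $\xi_i$ and $\xi_j$ meet. Colin et al. (2016) therefore attach an observation to each message and let every node keep a visiting observation. Their error bound decays as the inverse square root of the number of rounds. To our knowledge, the optimal rate with such messages has remained open.

There are two obstacles to a faster rate. The first is *sampling*: exact gradients require circulating the data, while the usual estimate from $K$ transmitted observations has variance of order $1/K$. The second is *latency*: accelerated methods ask for many accurate gradients in sequence, and consulting the whole network takes order $D$ rounds each time.

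We address both with Dyadically Anchored Pairwise Acceleration (DAPA). It pairs each transmitted observation with the data of every node, which yields variance of order $1/K^2$. It writes each gradient as a sum of differences over dyadic time scales and refreshes the expensive differences rarely. Its iterates are pulled toward one anchor per scale, which absorbs the error of reusing old estimates. We make the following contributions.

1. For convex $G$-Lipschitz losses and initial distance $R$, DAPA reaches expected error $\epsilon$ in $\tilde O(D+\sqrt D\,GR/\epsilon)$ rounds. The bound is independent of $n$ and $d$. A node holds at most three visiting observations at a time.
2. For smooth strongly convex problems, DAPA needs $\tilde O(D+\sqrt{D\kappa}+\min\{n,\sigma/\sqrt{\mu\epsilon}\})$ rounds.
3. On a path, every term in both bounds is necessary for zero-respecting algorithms with bounded buffers, up to logarithms. We also prove a lower bound in bits for arbitrary protocols. It excludes a linear rate independent of $n$ for general pairwise losses.

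## Notations

The Euclidean norm is $\|\cdot\|$, and $\Pi$ is the projection onto $\mathcal W$. We fix a minimizer $w^*$ of (1) and write $\mathrm{gap}(w)=F(w)-F(w^*)$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

## 2 Related Work

**Table 1.** Rounds to reach error $\epsilon$, omitting logarithms, with $GR=1$. The second and third rows are direct baselines. The variance of the pair gradients at $w^*$ is $\bar\sigma^2$, and $\sigma\le\bar\sigma$ is defined in Section 4.

| Method | Convex Lipschitz | Smooth, strongly convex |
|---|---|---|
| Gossip dual averaging (Colin et al., 2016) | $\epsilon^{-2}$ times a graph factor | |
| SGD on pairs relayed to one node | $D+\epsilon^{-2}$ | $D+\kappa+\bar\sigma^2/(\mu\epsilon)$ |
| Acceleration with exact gradients | $(D+n)/\epsilon$ | $(D+n)\sqrt\kappa$ |
| DAPA, and our lower bound on a path | $D+\sqrt D/\epsilon$ | $D+\sqrt{D\kappa}+\min\{n,\sigma/\sqrt{\mu\epsilon}\}$ |

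**Pairwise Objectives:** The closest work is gossip dual averaging (Colin et al., 2016), whose bound contains an additional bias term. Its analysis is revisited by Colin et al. (2026). For the square AUC loss, Shen et al. (2018) obtain linear convergence through a pointwise saddle-point form specific to that loss. Federated methods for other pairwise losses have sublinear rates (Guo et al., 2023; Vangapally et al., 2026).

Gopalan et al. (2025) study the two-party estimation of a single pairwise mean. They introduce a debiasing protocol whose cost is linear in the inverse accuracy, and prove its optimality for general functions. Our cross estimator is a network implementation of their idea, and Lemma 4(b) is a version of their lower bound suited to our model.

**Pointwise Objectives:** Lower bounds of order $D\sqrt\kappa$ and $D/\epsilon$ hold when every summand stays at its node (Scaman et al., 2017, 2018; see also Arjevani & Shamir, 2015). They do not apply when observations can be forwarded. Lee et al. (2017) showed that giving machines extra samples can save rounds.

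**Variance Reduction:** Gradient differences against an anchor come from SVRG (Johnson & Zhang, 2013). Nested and tree-structured differences appear in Zhou et al. (2018) and Asi et al. (2021). Pulling iterates toward one anchor is used by Allen-Zhu (2017) and by Alacaoglu & Malitsky (2022). Our new step is to anchor both sequences of an accelerated method (Auslender & Teboulle, 2006) at all dyadic scales.

## 3 Preliminary

### 3.1 Interaction within Pairs

For an array $h=(h_{ij})_{i,j\le n}$ of vectors, let $\bar h$, $h_{i\cdot}$ and $h_{\cdot j}$ be its overall, row and column means. Set

$$
\|h\|_{\rm av}^2=\frac1{n^2}\sum_{i,j}\|h_{ij}\|^2,\qquad h^\circ_{ij}=h_{ij}-h_{i\cdot}-h_{\cdot j}+\bar h .
$$

The map $h\mapsto h^\circ$ is the orthogonal projection onto arrays with zero row and column means (Hoeffding, 1948). Hence $\|h^\circ\|_{\rm av}\le\|h\|_{\rm av}$. We write $\nabla f(w)$ for the array $(\nabla f_{ij}(w))$.

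### 3.2 Smoothness and Moreau Envelopes

Let $V(a,b)=F(a)-F(b)-\langle\nabla F(b),a-b\rangle$. If every $f_{ij}$ is convex and $L$-smooth on $\mathbb R^d$, averaging Theorem 2.1.5 of Nesterov (2004) over the pairs gives

$$
\|\nabla f(a)-\nabla f(b)\|_{\rm av}^2\le 2L\,V(a,b). \tag{2}
$$

For a convex $G$-Lipschitz function $\phi$, the envelope $\phi^\gamma(w)=\min_u\{\phi(u)+\|u-w\|^2/(2\gamma)\}$ is convex, $G$-Lipschitz and $(1/\gamma)$-smooth (Bauschke & Combettes, 2017). It satisfies

$$
\phi-\gamma G^2/2\le\phi^\gamma\le\phi,\qquad \nabla\phi^\gamma(w)=(w-\mathrm{prox}_{\gamma\phi}(w))/\gamma. \tag{3}
$$

## 4 Problem Formulation

In each synchronous round, a node may send each neighbor one observation and $O(1)$ vectors in $\mathbb R^d$. Besides its own data, it holds at most $M$ observations, where $M\ge3$ is a constant. For any two observations it holds, it may query the value, the minimum-norm subgradient or the proximal map of their loss. We count rounds, and local computation is free.

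The graph, the home of each index, the problem parameters, a starting point $w^0\in\mathcal W$ and a source of randomness are public. Every node must output a point of $\mathcal W$ with expected gap at most $\epsilon$. We consider two classes.

- **Lipschitz class.** Every $f_{ij}$ is convex and $G$-Lipschitz on $\mathbb R^d$, and $\|w^0-w^*\|\le R$.
- **Smooth class.** Every $f_{ij}$ is convex and $L$-smooth on $\mathbb R^d$, $F$ is $\mu$-strongly convex, $\mathrm{gap}(w^0)\le\Delta$, and $\|\nabla f(w^*)^\circ\|_{\rm av}\le\sigma$. We put $\kappa=L/\mu$.

For pointwise losses one can take $\sigma=0$.

An algorithm is *black-box* if it uses observations only by copying them, forwarding them and passing them to the oracle. A black-box algorithm started at $0$ is *zero-respecting* (Carmon et al., 2020) if every vector that a node queries, sends or outputs is supported on coordinates it has discovered. A node discovers a coordinate when it receives, from a neighbor or the oracle, a vector in which that coordinate is nonzero. DAPA is zero-respecting when $\mathcal W=\mathbb R^d$ and $w^0=0$.

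## 5 Dyadically Anchored Pairwise Acceleration

One node, the root, maintains the iterates. It needs estimates of $\bar h$ for arrays of the form $\nabla f(a)$ or $\nabla f(a)-\nabla f(b)$. With fresh independent uniform indices $i_s,j_s$, define

$$
\mathrm{Root}(h,K)=\frac1{K^2}\sum_{s=1}^{K^2}h_{i_sj_s},\qquad
\mathrm{Cross}(h,K)=\frac1K\sum_{s=1}^K(h_{i_s\cdot}+h_{\cdot j_s})-\frac1{K^2}\sum_{s,s'=1}^Kh_{i_sj_{s'}} .
$$

For $K\ge n$ we instead set $\mathrm{Cross}(h,K)=\bar h$. Let $\mathrm{Est}(h,K)$ be whichever of the two takes fewer rounds.

DAPA runs in epochs of $T=2^J$ steps, where $J$ is the least positive integer with $2^J\ge48(J+2)\sqrt\kappa$. Its parameters are

$$
\alpha=\frac1{2\sqrt\kappa},\qquad \eta=\frac1{2L\alpha},\qquad \theta_\ell=2^{-\ell-1}\ \ (0\le\ell<J),\qquad\theta_J=2^{-J}.
$$

The weights $\theta_\ell$ sum to one.

For $0\le\ell\le J$, divide $\{1,\dots,T\}$ into consecutive *blocks* of length $2^\ell$. Let $B_\ell(t)$ be the level-$\ell$ block containing $t$, and let $B'$ be the block one level above $B$ that contains it. The *anchors* $\bar y_B,\bar z_B$ are the averages of the iterates $y_t,z_t$ over the preceding block of the same level. For the first block of each level, both equal the starting point $w$ of the epoch. The *reference point* is $r_B=\bar y_B$ at levels $\ell\ge1$, and $r_{\{t\}}=x_t$ at level $0$.

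> **Algorithm 1: One epoch of DAPA**
>
> **Input:** $w\in\mathcal W$ and a sample size $K$.
>
> 1. Set $g_0=\mathrm{Cross}(\nabla f(w),K)$.
> 2. For $t=1,\dots,T$:
>    - Set $\hat y_t=\sum_\ell\theta_\ell\bar y_{B_\ell(t)}$, $\hat z_t=\sum_\ell\theta_\ell\bar z_{B_\ell(t)}$ and $x_t=\alpha\hat z_t+(1-\alpha)\hat y_t$.
>    - For each block $B$ of level $\ell<J$ that starts at $t$, store $\delta_B=\mathrm{Est}(\nabla f(r_B)-\nabla f(r_{B'}),\,7\cdot2^\ell)$.
>    - Set $g_t=g_0+\sum_{\ell<J}\delta_{B_\ell(t)}$.
>    - Set $z_t=\Pi(\hat z_t-\eta g_t)$ and $y_t=\alpha z_t+(1-\alpha)\hat y_t$.
>
> **Output:** $w^+=\frac1T\sum_ty_t$.

Starting from $w^0$, DAPA runs $S=\lceil\log_2(\Delta/\epsilon)\rceil$ epochs and broadcasts the last output. Epoch $s$ uses

$$
K_s=\Big\lceil\sqrt{96\kappa+12\sigma^2/(\mu\epsilon_s)}\Big\rceil,\qquad\epsilon_s=2^{S-s}\epsilon. \tag{4}
$$

**Remark 1.** The estimate $g_t$ is biased given the past, because $\delta_B$ is reused throughout $B$. The anchors $\bar z_B$ control the effect of this bias. The anchors $\bar y_B$ control the variance of $\delta_B$.

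### 5.1 Implementation with Bounded Buffers

Fix a breadth-first tree at the root. We forward observations through its distance layers, in the way Shen et al. (2018) forward sparse updates.

**Sample stream:** The $s$-th sampled observation, whose home has depth $p$, leaves at stream time $s+D-p$. It then moves one edge per round and reaches the root at time $s+D$. Observations in transit occupy distinct depths. The schedule does not depend on the data, so all nodes can pause and resume the stream together. After $D$ initial rounds, the root can obtain one fresh observation per round. Thus $\mathrm{Root}(h,K)$ takes $2K^2$ rounds.

**Cross estimator:** The root sends the query points down the tree, followed by the $2K$ samples. Let $c_i=\#\{s:i_s=i\}$, which is public. On receiving $\xi_{i_s}$ or $\xi_{j_s}$, a node adds respectively

$$
\frac1{Kn}\sum_{j\text{ local}}h_{i_sj}\qquad\text{or}\qquad\frac1K\sum_{i\text{ local}}\Big(\frac1n-\frac{c_i}K\Big)h_{ij_s}
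$$

to an accumulator. It then forwards the observation and discards it. Summing the accumulators up the tree gives $\mathrm{Cross}(h,K)$ in $O(D+K)$ rounds. If $K\ge n$, a second stream brings all $n$ observations to the root, and the same procedure sums the rows exactly in $O(D+n)$ rounds.

At most three visiting observations are present at any node. A node with $q$ observations makes $O(q+1)$ oracle calls per round, and the root stores $O(J)$ vectors.

## 6 Convergence Analysis

We first bound the variance of the estimators, then analyze one step and one epoch. All proofs are in Section 9.

**Lemma 1.** *Both estimators are unbiased, and*

$$
\mathbb E\|\mathrm{Root}(h,K)-\bar h\|^2\le\frac{\|h\|_{\rm av}^2}{K^2},\qquad
\mathbb E\|\mathrm{Cross}(h,K)-\bar h\|^2\le\frac{\|h^\circ\|_{\rm av}^2}{K^2}.
$$

Consider an epoch on a problem in the smooth class. The error $e_0=g_0-\nabla F(w)$ stays fixed during the epoch, so we include it in the objective. Let $\Phi(x)=F(x)+\langle e_0,x\rangle$, let $x^\dagger$ minimize $\Phi$ on $\mathcal W$, and define

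$$
P(y)=\Phi(y)-\Phi(x^\dagger),\qquad Z(z)=L\alpha^2\|z-x^\dagger\|^2 .
$$

The next lemma shows that the anchors absorb all remaining errors.

**Lemma 2.** *Conditionally on $g_0$, every step satisfies*

$$
\mathbb E[P(y_t)+Z(z_t)]\le\sum_{\ell=0}^J\theta_\ell\,\mathbb E\big[(1-\alpha)P(\bar y_{B_\ell(t)})+Z(\bar z_{B_\ell(t)})\big].
$$

Looking back over all scales costs only the factor $\sum_\ell\theta_\ell2^\ell=J/2+1$, which gives a contraction per epoch.

**Lemma 3.** *If $K^2\ge96\kappa$, then $\mathbb E\,\mathrm{gap}(w^+)\le\frac14\mathrm{gap}(w)+\frac{6\sigma^2}{\mu K^2}$.*

**Theorem 1.** *On the smooth class with $\epsilon\le\Delta/2$, DAPA has expected gap at most $\epsilon$. With $\Lambda=\log(2\kappa)$, its number of rounds is*

$$
O\Big(\big(D+\sqrt{D\kappa}\,\Lambda+\sqrt\kappa\,\Lambda^2\big)\log\frac\Delta\epsilon+\min\Big\{n\log\frac\Delta\epsilon,\ \frac\sigma{\sqrt{\mu\epsilon}}\Big\}\Big).
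$$

For nonsmooth losses we apply DAPA to the envelopes of the individual pair losses. By (3), each gradient then costs one proximal call.

**Theorem 2.** *On the Lipschitz class with $\epsilon\le GR$, run DAPA to accuracy $\epsilon/2$ on the losses $f_{ij}^\gamma+\frac\mu2\|\cdot-w^0\|^2$, where $\gamma=\epsilon/(2G^2)$ and $\mu=\epsilon/(2R^2)$. The expected gap for (1) is at most $\epsilon$. With $\Lambda=\log(2GR/\epsilon)$, the number of rounds is*

$$
O\Big(D\Lambda+(\sqrt D+\Lambda)\,\Lambda^2\,\frac{GR}\epsilon\Big).
$$

## 7 Lower Bounds

We begin with the cost of bringing pairs together. Suppose each side of a cut holds $K$ distinct observations, possibly with repetitions. Each of the $K^2$ pairs across the cut has a sign. Let $Y$ be the sum of the signs, and let $\hat Y$ be an estimate output by any one node. No memory limit is imposed in the next two results.

**Lemma 4.** *Let $K\ge16$. In both of the following settings, $\mathbb EY^2\le2K^2$ and $\Pr(|\hat Y-Y|\ge K/8)\ge1/128$.*

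*(a) The signs are independent and uniform. A sign can be queried only at a node holding both observations, and at most $K/2$ observations cross the cut.*

*(b) The observations are independent uniform strings in $\{0,1\}^b$, with $b\ge40\log_2(2K)$, and the sign of $(u,v)$ is $(-1)^{\langle u,v\rangle}$. An arbitrary randomized protocol sends at most $bK/20-2$ bits across the cut.*

**Theorem 3.** *Suppose a cut with $\chi$ edges has $n/2$ observations on each side, and $16\le K\le n/2$. A black-box algorithm using at most $K/(4\chi)$ rounds has worst-case expected gap*

- *$\Omega(GR/K)$ on the Lipschitz class;*
- *$\Omega(\sigma^2/(\mu K^2))$ on the smooth class with $\Delta\ge\sigma^2/\mu$, even when $\kappa=1$.*

*Both bounds hold with $d=1$. They also hold for arbitrary protocols on $(b+2)$-bit observations that send at most $bK/20-2$ bits across the cut, provided $b\ge40\log_2(2K)$.*

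So no encoding is substantially cheaper than sending $K$ observations. We next show that the dependence on the diameter is also necessary.

**Theorem 4.** *Consider a path with an even number $N\ge40(M+1)^2$ of nodes, each home to the same number of observations. With constants depending only on $M$, a zero-respecting algorithm needs*

$$
\Omega\Big(D+\frac{\sqrt D}{\log D}\cdot\frac{GR}\epsilon\Big)
$$

*rounds on the Lipschitz class when $\epsilon\le GR/4$. On the smooth class with $\kappa\ge2$ and $\epsilon\le\Delta/\kappa^2$, even with $\sigma=0$, the number of rounds it needs is*

$$
\Omega\Big(D+\frac{\sqrt{D\kappa}}{\log D}\log\frac\Delta\epsilon\Big).
$$

The middle edge of this path is a cut with $\chi=1$. In the stated parameter ranges, Theorems 1–4 therefore give the worst-case round complexities

$$
\tilde\Theta\Big(D+\frac{\sqrt D\,GR}\epsilon\Big)\qquad\text{and}\qquad\tilde\Theta\Big(D+\sqrt{D\kappa}+\min\Big\{n,\frac\sigma{\sqrt{\mu\epsilon}}\Big\}\Big)
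$$

for zero-respecting algorithms with bounded buffers.

## 8 Conclusion

With one observation per message, general convex pairwise objectives can be minimized at a rate nearly inverse to the number of rounds. DAPA attains this rate together with a square-root dependence on the diameter. Optimality here is in the worst case over graphs, and particular well-connected networks may allow fewer rounds. Our proof that $\sqrt D$ is necessary uses the bounded buffers and the zero-respecting condition. The lower bounds on the exponents of $\epsilon$ use neither.

## References

- Alacaoglu, A. and Malitsky, Y. Stochastic variance reduction for variational inequality methods. COLT, 2022.
- Allen-Zhu, Z. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.
- Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
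- Asi, H., Feldman, V., Koren, T., and Talwar, K. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.
- Auslender, A. and Teboulle, M. Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim., 2006.
- Bauschke, H. and Combettes, P. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2017.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. Math. Program., 2020.
- Chor, B. and Goldreich, O. Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM J. Comput., 1988.
- Colin, I., Bellet, A., Salmon, J., and Clémençon, S. Gossip dual averaging for decentralized optimization of pairwise functions. ICML, 2016.
- Colin, I., Bellet, A., Clémençon, S., and Salmon, J. On gossip algorithms for machine learning with pairwise objectives. arXiv:2603.24128, 2026.
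- Göös, M., Pitassi, T., and Watson, T. Query-to-communication lifting for BPP. FOCS, 2017.
- Gopalan, P., Meka, R., Raghavendra, P., Singhal, M., and Wigderson, A. The communication complexity of distributed estimation. Preprint, 2025.
- Guo, Z., Jin, R., Luo, J., and Yang, T. FeDXL: Provable federated learning for deep X-risk optimization. ICML, 2023.
- Hoeffding, W. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 1948.
- Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
- Lee, J. D., Lin, Q., Ma, T., and Yang, T. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. JMLR, 2017.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
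- Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. Optimal algorithms for non-smooth distributed optimization in networks. NeurIPS, 2018.
- Shen, Z., Mokhtari, A., Zhou, T., Zhao, P., and Qian, H. Towards more efficient stochastic decentralized learning: Faster convergence and sparse communication. ICML, 2018.
- Vangapally, U., Wu, W., Chen, C., and Guo, Z. Communication-efficient federated AUC maximization with cyclic client participation. arXiv:2601.01649, 2026.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- Zhou, D., Xu, P., and Gu, Q. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

## 9 Supplementary Material

### 9.1 Proof of Lemma 1

The root estimator averages $K^2$ independent unbiased samples, which gives its bound. For $K<n$, the definition of $h^\circ$ gives

$$
\mathrm{Cross}(h,K)-\bar h=-\frac1{K^2}\sum_{s,s'}h^\circ_{i_sj_{s'}} .
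$$

Each summand has mean zero conditionally on either of its indices. Two different summands share at most one of the random indices, so they are orthogonal. The second moment is therefore $\|h^\circ\|_{\rm av}^2/K^2$. For $K\ge n$ the error is zero. ∎

### 9.2 Proof of Lemma 2

Fix $t$ and replace the subscript $B_\ell(t)$ by $\ell$. Put $V_\ell=V(\bar y_\ell,x_t)$ and $\zeta_\ell=\delta_\ell-\nabla F(r_\ell)+\nabla F(r_{\ell+1})$. Since $r_0=x_t$ and $r_J=w$,

$$
g_t=\nabla\Phi(x_t)+\sum_{\ell<J}\zeta_\ell .
$$

The step can be written in two ways:

$$
y_t-x_t=\alpha(z_t-\hat z_t)=\alpha(z_t-x^\dagger)+\alpha(x^\dagger-x_t)+(1-\alpha)\sum_\ell\theta_\ell(\bar y_\ell-x_t).
$$

The function $\Phi$ is convex and $L$-smooth, and its Bregman divergence is $V$. Hence

$$
P(y_t)\le(1-\alpha)\sum_\ell\theta_\ell[P(\bar y_\ell)-V_\ell]+\alpha\langle\nabla\Phi(x_t),z_t-x^\dagger\rangle+\frac{L\alpha^2}2\|z_t-\hat z_t\|^2 .
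$$

The projection satisfies $\eta\langle g_t,z_t-x^\dagger\rangle\le\langle\hat z_t-z_t,z_t-x^\dagger\rangle$. Expanding $\hat z_t$ and using $\alpha/\eta=2L\alpha^2$, we get

$$
\alpha\langle g_t,z_t-x^\dagger\rangle\le\sum_\ell\theta_\ell\big[Z(\bar z_\ell)-Z(z_t)-L\alpha^2\|z_t-\bar z_\ell\|^2\big].
$$

Combine these inequalities with $\|z_t-\hat z_t\|^2\le\sum_\ell\theta_\ell\|z_t-\bar z_\ell\|^2$ and $\alpha\le1/2$:

$$
\begin{aligned}
P(y_t)+Z(z_t)\le{}&\sum_\ell\theta_\ell[(1-\alpha)P(\bar y_\ell)+Z(\bar z_\ell)]\\
&-\frac12\sum_\ell\theta_\ell\big[V_\ell+L\alpha^2\|z_t-\bar z_\ell\|^2\big]-\alpha\sum_{\ell<J}\langle\zeta_\ell,z_t-x^\dagger\rangle .
\end{aligned}\tag{5}
$$

It remains to show that the second line has nonpositive expectation.

The points $r_\ell,r_{\ell+1},\bar z_\ell,x^\dagger$ are determined by samples used before $\delta_\ell$ is drawn. Thus $\mathbb E\langle\zeta_\ell,\bar z_\ell-x^\dagger\rangle=0$. Young's inequality, with $1/(2\theta_\ell)=2^\ell$ for $\ell<J$, then gives

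$$
-\alpha\,\mathbb E\langle\zeta_\ell,z_t-x^\dagger\rangle\le\frac{\theta_\ell L\alpha^2}2\,\mathbb E\|z_t-\bar z_\ell\|^2+\frac{2^\ell}L\,\mathbb E\|\zeta_\ell\|^2 .
$$

The first term is canceled in (5). For the second, the triangle inequality through $x_t$ and (2) give, on every sample path,

$$
\|\nabla f(r_\ell)-\nabla f(r_{\ell+1})\|_{\rm av}^2\le4L(V_\ell+V_{\ell+1}).
$$

This includes $\ell=0$, where $r_0=x_t$. By Lemma 1,

$$
\sum_{\ell<J}\frac{2^\ell}L\,\mathbb E\|\zeta_\ell\|^2\le\frac4{49}\sum_{\ell<J}2^{-\ell}\,\mathbb E[V_\ell+V_{\ell+1}]\le\frac{12}{49}\sum_{\ell\le J}2^{-\ell}\,\mathbb EV_\ell\le\frac12\sum_{\ell\le J}\theta_\ell\,\mathbb EV_\ell .
$$

This is also canceled in (5). ∎

### 9.3 Proof of Lemma 3

All iterates lie in $\mathcal W$, where $P$ and $Z$ are convex and nonnegative. Jensen's inequality on each block gives

$$
\sum_tP(\bar y_{B_\ell(t)})\le2^\ell P(w)+\sum_tP(y_t),
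$$

and likewise for $Z$. Sum Lemma 2 over $t$. Since $Z(w)=\frac\mu4\|w-x^\dagger\|^2\le P(w)/2$, we obtain

$$
\alpha\sum_t\mathbb E[P(y_t)\mid g_0]\le\Big(\frac J2+1\Big)[P(w)+Z(w)]\le\frac34(J+2)P(w).
$$

By convexity and the choice of $J$, $\mathbb E[P(w^+)\mid g_0]\le P(w)/32$.

For $y\in\mathcal W$, strong convexity gives

$$
\mathrm{gap}(y)\le P(y)-\langle e_0,y-w^*\rangle\le P(y)+\frac{\|e_0\|^2}\mu+\frac12\mathrm{gap}(y).
$$

So $\mathrm{gap}(y)\le2P(y)+2\|e_0\|^2/\mu$. Exchanging the roles of $F$ and $\Phi$ gives $P(y)\le2\,\mathrm{gap}(y)+2\|e_0\|^2/\mu$. Consequently,

$$
\mathbb E\,\mathrm{gap}(w^+)\le\frac18\mathrm{gap}(w)+\frac3\mu\,\mathbb E\|e_0\|^2 .
$$

Finally $V(w,w^*)\le\mathrm{gap}(w)$, so Lemma 1 and (2) give $\mathbb E\|e_0\|^2\le(2\sigma^2+4L\,\mathrm{gap}(w))/K^2$. The claim follows from $K^2\ge96\kappa$. ∎

### 9.4 Proof of Theorem 1

Let $w^s$ be the output of epoch $s$. We have $\mathrm{gap}(w^0)\le\epsilon_0$. By Lemma 3, (4) and induction,

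$$
\mathbb E\,\mathrm{gap}(w^s)\le\epsilon_{s-1}/4+\epsilon_s/2=\epsilon_s .
$$

An epoch has $T2^{-\ell}$ blocks of level $\ell$. By Section 5.1, each costs $O(\min\{4^\ell,D+2^\ell\})$ rounds. Together they cost

$$
O\Big(T\sum_{\ell<J}\big(1+\min\{2^\ell,D2^{-\ell}\}\big)\Big)=O\big(T(J+\sqrt D)\big),
$$

where $J=O(\Lambda)$ and $T=O(\sqrt\kappa\Lambda)$. Since $\epsilon_s$ is geometric, the initial estimates $g_0$ of all epochs cost

$$
O\Big(\sum_s(D+\min\{K_s,n\})\Big)=O\Big(S(D+\sqrt\kappa)+\min\Big\{nS,\frac\sigma{\sqrt{\mu\epsilon}}\Big\}\Big).
$$

Starting the stream and broadcasting the output take $2D$ further rounds. ∎

### 9.5 Proof of Theorem 2

Let $\tilde F$ be the modified objective. It belongs to the smooth class with

$$
\kappa=1+\frac{4G^2R^2}{\epsilon^2},\qquad\Delta=\frac{G^2}{2\mu},\qquad\sigma=G .
$$

The value of $\sigma$ is valid because $h\mapsto h^\circ$ removes the common regularizer and the envelope gradients have norm at most $G$. By (3), $F\le\tilde F+\epsilon/4$ and $\min_{\mathcal W}\tilde F\le F(w^*)+\epsilon/4$. Apply Theorem 1 with accuracy $\epsilon/2$. ∎

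### 9.6 Proof of Lemma 4

It suffices to consider each fixed value of the algorithm's randomness.

**(a)** Here $\mathbb EY^2=K^2$. At least $K/2$ distinct observations on each side never cross, so at least $K^2/4$ signs are never queried. Given the execution, the unqueried signs are independent and uniform. Their sum $X$ is symmetric and satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\Pr(|X|\ge K/8)\ge1/4$. By symmetry, $\Pr(|X-a|\ge K/8)\ge1/8$ for every constant $a$.

**(b)** We use Lindsey's lemma (Chor & Goldreich, 1988) in the following form. Let $Q$ be a bilinear form of rank at least $b$ over $\mathbb F_2$. If $U,U'$ are independent and have densities at most $C$ relative to the uniform distribution, then

$$
\big|\mathbb E(-1)^{Q(U,U')}\big|\le C\,2^{-b/2}. \tag{6}
$$

Every nonempty product of distinct signs has this form. Taking $C=1$ gives $\mathbb EY^2\le K^2+K^42^{-b/2}\le2K^2$.

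The protocol partitions the inputs into at most $2^{bK/20-2}$ rectangles. We refine each side of each rectangle by the density-restoring procedure of Göös et al. (2017). Let $A$ be the remaining set, and continue while its uniform measure is at least $2^{-bK/20}$. Choose an inclusion-maximal index set $I$, possibly empty, for which some value $a$ satisfies

$$
\Pr_{u\in A}(u_I=a)\ge2^{-0.9b|I|}.
$$

Remove the part $\{u\in A:u_I=a\}$, and call the indices outside $I$ *free*. Counting gives $|A|2^{-0.9b|I|}\le2^{b(K-|I|)}$, so $|I|\le K/2$. By maximality, any $p$ free strings have joint density at most $2^{0.1bp}$ within the part.

The inputs left over have total measure at most $2\cdot2^{-bK/20}\cdot2^{bK/20-2}=1/2$. It is therefore enough to prove a failure probability of $1/64$ on each product of two parts.

Draw $u,\tilde u$ from the left part and $v,\tilde v$ from the right part, all independently and uniformly. Put

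$$
X=Y(u,v)-Y(\tilde u,v)-Y(u,\tilde v)+Y(\tilde u,\tilde v).
$$

Terms with a fixed index cancel, so $X$ is a signed sum of $q$ signs, with $K^2\le q\le4K^2$. By (6) with $C=2^{0.4b}$, a product of one to four distinct signs has mean at most $2^{-0.1b}\le q^{-2}$ in absolute value. Hence $\mathbb EX^2\ge q-1\ge3q/4$ and $\mathbb EX^4\le4q^2$. Paley–Zygmund gives

$$
\Pr(|X|\ge K/2)\ge\Pr\big(X^2\ge\mathbb EX^2/3\big)\ge1/16 .
$$

On a rectangle, $\hat Y$ depends on only one side's input, so its double difference is zero. Thus $X$ is a signed sum of four errors $Y-\hat Y$, each evaluated at a uniform point of the product. By a union bound, such an error has magnitude at least $K/8$ with probability at least $1/64$. ∎

### 9.7 Proof of Theorem 3

Repeat each observation of Lemma 4 exactly $\lfloor n/(2K)\rfloor$ times, and fill the remaining places with dummies. A two-bit tag marks an observation as left, right or dummy. Let $h(\xi,\xi')$ be the sign of the pair if it consists of a left and a right observation, and zero otherwise. Take

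$$
f(w;\xi,\xi')=\frac\mu2w^2-\sigma h(\xi,\xi')w,\qquad w^0=0 .
$$

Then $F(w)=\frac\mu2w^2-\sigma\beta Yw$ for a known $\beta\in[\frac1{8K^2},\frac1{2K^2}]$. This problem is in the smooth class, with initial gap at most $\sigma^2/(8\mu)$.

In $K/(4\chi)$ rounds at most $K/2$ observations cross the cut. An output $\hat w$ defines the estimate $\hat Y=\mu\hat w/(\sigma\beta)$. By Lemma 4 and Chebyshev's inequality, with probability at least $1/256$ we have both $|\hat Y-Y|\ge K/8$ and $|Y|\le32K$. On that event,

$$
\mathrm{gap}(\hat w)=\frac{\sigma^2\beta^2}{2\mu}(\hat Y-Y)^2\ge\frac{\sigma^2}{2^{13}\mu K^2}. \tag{7}
$$

For the Lipschitz class, take $\mathcal W=[-R,R]$, $\sigma=G/2$ and $\mu=8G/(RK)$. Extend $f$ outside $\mathcal W$ by its tangent lines. It is $G$-Lipschitz because $K\ge16$. When $|Y|\le32K$, the point $\sigma\beta Y/\mu$ lies in $\mathcal W$. So (7) still holds, and its right side equals $GR/(2^{18}K)$. ∎

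### 9.8 Proof of Theorem 4

Throughout, $\mathcal W=\mathbb R^d$ and $w^0=0$. All observations of a node are identical, and we call that node their *type*. The loss of a pair depends only on the type of its first observation, so $\sigma=0$. Let $\tau$ be the number of rounds and $m=N/2$.

**The diameter term.** Give the left half of the path the loss $G|w\pm R|$, with one common random sign, and give the right half the loss zero. In the smooth case use $\frac\mu2(w\pm a)^2$ and $\frac\mu2w^2$, where $\mu a^2/8=\Delta$. Before round $m$, the output of the rightmost node is independent of the sign. Its expected gap is then at least $GR/2$ or $\Delta$, respectively. Hence $\tau\ge m$.

**Chains with random owners.** We adapt the parallel chains of Woodworth & Srebro (2016). For an even $k$, use coordinates $w_{c,j}$ with $c\in\mathbb Z_m$ and $1\le j\le k$, and let $w_{c,0}=a$ be a constant. *Link* $(c,j)$ is the difference $w_{c,j-1}-w_{c,j}$.

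Split the types into two classes, each indexed by $\mathbb Z_m$. Draw $s_1,\dots,s_k$ independently and uniformly from $\mathbb Z_m$. The owner of link $(c,j)$ is type $c+s_j$ in class $j\bmod2$. Each type then owns $k/2$ links, on disjoint coordinates. In the two problem classes, its loss is respectively

$$
\frac G{\sqrt k}\sum_{\text{owned}}|w_{c,j-1}-w_{c,j}|\qquad\text{or}\qquad\frac L8\sum_{\text{owned}}(w_{c,j-1}-w_{c,j})^2+\frac\mu2\|w\|^2 .
$$

The first is $G$-Lipschitz, and the second is $L$-smooth since $\kappa\ge2$.

Subgradients and proximal maps decouple over the owned links. An oracle call can therefore extend a chain from position $j-1$ to $j$ only if it uses the owner of $(c,j)$. Moreover, at a query supported on positions at most $p$, the answer depends only on $s_1,\dots,s_{p+1}$.

**Progress in a window.** Divide time into windows of $r=\lfloor N/(40(M+1)^2)\rfloor\ge1$ rounds. Condition on the execution before a window, and let $p$ be the largest position discovered anywhere so far. The shifts $s_{p+2},\dots,s_k$ are still independent and uniform.

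Call two types *close* if, at the start of the window, they are held by nodes at distance at most $2r$. Each node holds at most $M+1$ types. A uniform pair with one type from each class is therefore close with probability at most

$$
\frac{N(4r+1)(M+1)^2}{m^2}\le\frac12 .
$$

Suppose that $j>p$ and that $(c,j+1)$ is first discovered during this window, at node $v$. A copy of the owner of $(c,j+1)$ started the window within distance $r$ of $v$. The coordinate $(c,j)$ used at $v$ was also produced during the window, by a copy of the owner of $(c,j)$. That copy and the resulting vectors traveled at most $r$ edges in total to reach $v$. Hence the two owners are close.

To reach position $p+2i+1$ in a chain, the owners must thus be close for each of the $i$ disjoint pairs of positions $(p+2,p+3),\dots,(p+2i,p+2i+1)$. For a fixed chain these events are independent. A union bound over the chains gives

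$$
\Pr(\text{progress in the window}\ge2i+1)\le m2^{-i}.
$$

The expected progress per window is $O(\log N)$. Since $\tau\ge m\ge r$, there are at most $2\tau/r$ windows. Reaching position $k$ with probability at least $1/2$ therefore requires

$$
\tau=\Omega(Nk/\log N). \tag{8}
$$

**The Lipschitz class.** Take $a=R/\sqrt{mk}$. The minimizer has all coordinates equal to $a$, norm $R$ and value zero. If position $k$ is undiscovered, the triangle inequality along each chain gives

$$
\mathrm{gap}\ge\frac{Gma}{N\sqrt k}=\frac{GR}{2k\sqrt m}.
$$

This exceeds $2\epsilon$ whenever $k\le k^*=GR/(5\epsilon\sqrt m)$.

**The smooth class.** Choose $a$ so that $F(0)=La^2/16=\Delta$. The optimality conditions are $w_{c,j-1}+w_{c,j+1}=(2+4N/\kappa)w_{c,j}$, with the convention $w_{c,k+1}=w_{c,k}$. Their solution is

$$
w^*_{c,j}=a\,\frac{\cosh(\omega(k+\frac12-j))}{\cosh(\omega(k+\frac12))},\qquad2\cosh\omega=2+\frac{4N}\kappa .
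$$

Here $0<\omega\le2\sqrt{N/\kappa}$ and $w^*_{c,k}\ge ae^{-\omega k}$. If position $k$ is undiscovered, strong convexity gives

$$
\mathrm{gap}\ge\frac\mu2ma^2e^{-2\omega k}=\frac{4N\Delta}\kappa e^{-2\omega k}.
$$

This exceeds $2\epsilon$ whenever $k\le k^*=\frac14\sqrt{\kappa/N}\log\frac\Delta{\kappa\epsilon}$. Also $\log\frac\Delta{\kappa\epsilon}\ge\frac12\log\frac\Delta\epsilon$, because $\epsilon\le\Delta/\kappa^2$.

In either class, if $k^*\ge2$, take the largest even $k\le k^*$. An expected gap of at most $\epsilon$ forces the algorithm to reach position $k$ with probability at least $1/2$, so (8) gives $\tau=\Omega(Nk^*/\log N)$. If $k^*<2$, the same bound follows from $\tau\ge m$. Together with $\tau\ge m$ and $D=N-1$, this proves both claims. ∎
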